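# The Capacity of Latent Classification Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent classification model (LCM) relaxes the Naïve Bayes assumptions by means of $q$ continuous latent variables and a mixture variable with $m$ states. In this paper we determine how the one resource can be exchanged for the other. For Gaussian classes, the quality of the class probabilities that an LCM can deliver is governed by the single number $\kappa=(q+\log 2m)\log 2m$. With $n$ attributes, a value of $\kappa$ of order $n$ suffices to approximate the class posterior in every such problem. If $\kappa/n$ is small, then there is a nearly separable problem on which no LCM, however it is trained, gives appreciably better probabilities than the class prior. Thus, for $q\le n$, the number of components required is $\exp\Theta(\min\{\sqrt n,\,n/q\})$. For models with tied noise we also characterize the best attainable risk on each individual two-class problem. In contrast, $O(\lceil n/(q+1)\rceil)$ components suffice to approach the optimal accuracy.

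**Keywords:** classification, Naïve Bayes, mixtures of factor analyzers, class probabilities, lower bounds

## 1. Introduction

A probabilistic classifier maps the attributes of an instance to a distribution over the classes. This distribution may be used to predict a class, but it is also what allows the classifier to follow a change of loss function or to be part of a larger decision model. Before selecting a classifier from some set of models, one would therefore like to know how large the models must be for the set to contain a good approximation of the class posterior.

The Naïve Bayes models take the attributes to be independent given the class, and a common way to enlarge this set is to add hidden variables. A discrete hidden variable turns each class into a mixture (Hastie & Tibshirani, 1996; Monti & Cooper, 1999), whereas continuous hidden variables describe correlations, as in factor analysis. The *latent classification models* (LCMs) of Langseth and Nielsen (2005) contain both kinds. Langseth and Nielsen show that either kind can describe arbitrary Gaussian classes if there is enough of it, and they choose the two sizes by cross-validation. How the two kinds trade against each other was left open.

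The question is difficult because a classifier need not describe the attributes. Its posterior is a ratio of two mixtures, and the ratio may be right even though both mixtures are far from the data. Lower bounds for density approximation therefore do not apply.

In this paper we determine the trade-off for Gaussian classes. We show that an LCM with $q$ latent variables and $m$ mixture components can handle, up to constant factors, exactly $(q+\log 2m)\log 2m$ attributes. The lower bound holds for all parameter values, and hence for all learning algorithms. It also applies to mixtures of Gaussian Naïve Bayes models, to mixtures of tree augmented models, and to nearest prototype classifiers.

## 2. Mixture classifiers for continuous domains

Let $X\in\mathbb R^n$ be the attributes and $Y\in\{1,\dots,K\}$ the class variable. In a *Gaussian problem*, each $p_j=P(Y=j)$ is positive and each $X\mid\{Y=j\}$ is a non-degenerate Gaussian. We write $h_j^*(x)=P(Y=j\mid x)$ for the true posterior and $h_j(x)$ for the posterior of a model. For two classes we abbreviate $h=h_1$, and we use the *Brier risk* and the *gap*
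$$B(h)=\mathbb E\,(h(X)-1\{Y=1\})^2,\qquad \Delta(h)=\mathbb E[h(X)\mid Y=1]-\mathbb E[h(X)\mid Y=2].$$
With equally likely classes, ignoring the attributes gives Brier risk $1/4$ and log-loss $\log 2$. Logarithms are natural, and a positive number divided by $0$ is $\infty$.

In an LCM, the latent vector $Z$ and the mixture variable $M$ are independent given $Y$. The distribution of $M$ given $Y$ is arbitrary, and
$$Z\mid\{Y=j\}\sim\mathcal N(\mu_j,\Gamma_j),\qquad X\mid\{Y=j,Z=z,M=r\}\sim\mathcal N(L_rz+\eta_r,\Theta_r).$$
Here $\Gamma_j$ and $\Theta_r$ are diagonal, and we take $\Theta_r$ to be positive definite.[1] The model has *size* $(q,m)$ if $Z$ has at most $q\geq 0$ coordinates and $M$ has at most $m\ge1$ states. It is *tied* if $\Theta_r$ does not depend on $r$. Setting $q=0$ gives a mixture of Gaussian Naïve Bayes models. At the other extreme, size $(Kn,1)$ suffices to represent any Gaussian problem exactly (Langseth & Nielsen, 2005, Proposition 4).

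It is well known that a model may classify correctly while its probabilities are poor (Domingos & Pazzani, 1997). For mixtures the effect can be extreme.

*Example 1.* Consider a model with two equally likely classes, where class 1 is $\mathcal N(0,I)$ and class 2 is the uniform mixture of the $2n$ distributions $\mathcal N(\pm\theta e_i,I)$. Its likelihood ratio is
$$\frac{e^{-\theta^2/2}}{n}\sum_{i}\cosh(\theta x_i)=1+\frac{\theta^2}{2n}\,(|x|^2-n)+O(\theta^4).$$
As $\theta\to0$ the decision boundary approaches a sphere, but the posterior tends to $1/2$ everywhere. We shall see that a mixture of this kind needs $e^{\Omega(\sqrt n)}$ components to separate the inside of the sphere from the outside with confidence.

Earlier work on the size of such models mostly concerns either densities or decision regions. As examples of the former, Martens and Medabalimi (2014) give lower bounds for sum-product networks that represent a joint distribution, and Jalali, Nuzman, and Saniee (2019) give exponential lower bounds for networks with one hidden layer that approximate a Gaussian density. Neither result covers a ratio of mixtures. Calafiore, Gaubert, and Possieri (2019) do consider such ratios, in the form of differences of log-sum-exp functions, and prove a universal approximation theorem.

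The result closest to ours concerns decision regions. De, Nadimpalli, and Servedio (2023) show that $2^{\Theta(\sqrt n)}$ halfspaces are necessary and sufficient for their intersection to approximate the ball of Gaussian measure $1/2$. An intersection of halfspaces is a limit of tied LCMs with $q=0$ in which one of the classes has a single component. In what follows all classes may have many components, each with its own latent loadings and noise variances, so neither decision region need be convex. To our knowledge, no superpolynomial lower bound for approximating Gaussian class posteriors was known in this setting.

## 3. The capacity of an LCM

We define the *capacity* of the models of size $(q,m)$ as
$$\kappa(q,m)=(q+\log 2m)\log 2m .$$
The name is justified by our main result, whose two parts are proved in Appendices B and C.

**Theorem 2.** *Let $K\ge2$ and $0<\epsilon<1$. There are positive constants $C=C(K,\epsilon)$ and $c=c(\epsilon)$ with the following properties.*

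*(i) If $\kappa(q,m)\ge Cn$, then for every Gaussian problem with $K$ classes and $n$ attributes there is a tied LCM of size $(q,m)$ with $\mathbb E\sum_j|h_j(X)-h_j^*(X)|\le\epsilon$.*

*(ii) For every $n\ge1/c$ there is a Gaussian problem with two equally likely classes and Bayes error at most $\epsilon$ on which every LCM with $\kappa(q,m)\le cn$, tied or not, has Brier risk at least $1/4-\epsilon$, log-loss at least $\log2-\epsilon$, and $\mathbb E|h(X)-h^*(X)|\ge1/2-3\epsilon$.*

For $q\le n$ and a small fixed error, the least $m$ that suffices for all two-class Gaussian problems therefore satisfies
$$\log 2m=\Theta\big(\min\{\sqrt n,\ n/q\}\big).$$
In particular, the first $\sqrt n$ latent variables do not change the order of the exponent. With polynomially many components, $\Theta(n/\log n)$ latent variables are necessary and sufficient.

To study the posterior directly, we write it in terms of *scores*. These are polynomials $\phi_1,\dots,\phi_N$ of degree at most two, divided into groups $\mathcal A_1,\dots,\mathcal A_K$, and they define
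$$h_j=\sum_{a\in\mathcal A_j}\pi_a,\qquad \pi_a=\frac{e^{\phi_a}}{\sum_b e^{\phi_b}}. \tag{1}$$
Let $\mathcal F(q,N)$ be the set of non-empty sums of at most $N$ terms $e^{\phi}$, where each $\phi$ is a score whose Hessian is positive semi-definite of rank at most $q$. The following description is proved in Appendix A.

**Lemma 3.** *(i) The posterior of an LCM of size $(q,m)$ has the form (1) with $N\le Km$. The Hessian of $\phi_a$ is $D_a+\Lambda_a$, where $D_a$ is diagonal and $\Lambda_a\succeq0$ has rank at most $q$. For a tied model we may take all $D_a=0$.*

*(ii) If $F_1,\dots,F_K\in\mathcal F(q,N)$, then $h_j=F_j/\sum_lF_l$ is the posterior of a tied LCM of size $(q,KN)$.*

### 3.1. The tied model

In a tied model the scores can be taken convex, so $\log\sum_be^{\phi_b}$ is convex. Moreover, $\phi_a$ is affine on each translate of $\ker\Lambda_a$. Hence $\pi_a$ is log-concave on these translates, however large the parameters are. This is the only property that the lower bound requires.

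**Definition 4.** Measurable functions $\pi_1,\dots,\pi_N:\mathbb R^k\to[0,1]$ form a *$q$-concave partition* if they sum to one almost everywhere and, for each $a$, there is a subspace $V_a$ of codimension at most $q$ such that $\pi_a$ is log-concave on every translate of $V_a$.

Such a partition is insensitive to small changes of covariance, and the bound does not depend on the dimension. Let $\|\cdot\|_*$ denote the sum of the singular values, and put
$$\beta(q,N)=6\log N+2\sqrt{q\log N}.$$

**Proposition 5.** *Let $h$ be the sum of some of the members of a $q$-concave partition with $N$ members.*

*(i) For $\xi\sim\mathcal N(0,I)$ we have $\|\mathbb E[h(\xi)(\xi\xi^{\mathrm T}-I)]\|_*\le\beta(q,N)$.*

*(ii) If $\Sigma\succ0$ and $e^{-u}\Sigma\preceq\Sigma'\preceq e^{u}\Sigma$, then the expectations of $h$ under $\mathcal N(\alpha,\Sigma)$ and $\mathcal N(\alpha,\Sigma')$ differ by at most $u\beta(q,N)/2$.*

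The proof is in Appendix A. For the indicator of a single polytope with $N$ facets, an $O(\log N)$ bound on the total convex influence, which is a multiple of the trace of the matrix in (i), is due to De et al. (2023, Proposition 69). Our proof uses the fact that log-concave weights reduce Gaussian variance, which Fotakis et al. (2021) also exploit when estimating a mean from a convex partition.

*Example 6.* The classes $\mathcal N(0,I)$ and $\mathcal N(0,e^{2t/\sqrt n}I)$ are nearly separated by a sphere when $t$ is a large constant. By Proposition 5, every tied LCM nevertheless has $|\Delta(h)|\le7t\sqrt{\kappa(q,m)/n}$.

This obstruction turns out to be the only one. By an affine change of coordinates, any two-class Gaussian problem can be brought to the canonical form
$$X\mid\{Y=1\}\sim\mathcal N(0,I),\qquad X\mid\{Y=2\}\sim\mathcal N\big(\alpha,\operatorname{diag}(e^{\lambda_1},\dots,e^{\lambda_n})\big). \tag{2}$$
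For $u>0$, let $X^{(u)}$ consist of the coordinates $X_i$ with $|\lambda_i|>u$ together with the single feature $\sum_{i:|\lambda_i|\le u}\alpha_iX_i$. Let $B^*(u)$ be the least Brier risk of any function of $X^{(u)}$. This function is non-decreasing, and for small $u$ it is the risk of the true posterior. Finally, let $B(q,m)$ be the infimum of the Brier risk over tied LCMs of size $(q,m)$.

**Theorem 7.** *Consider any two-class Gaussian problem and any $u>0$.*

*(i) For all $q$ and $m$ we have $B(q,m)\ge B^*(u)-13u\sqrt{\kappa(q,m)}$.*

*(ii) For each $\epsilon>0$ there is a $C$, depending only on $\epsilon$, such that $B(q,m)\le B^*(u)+\epsilon$ whenever $m\ge C$ and $u\sqrt{\kappa(q,m)}\ge C$.*

Part (i) is proved in Appendix A and part (ii) in Appendix B. For $m\ge C$ they give
$$B^*\!\Big(\frac{\epsilon}{13\sqrt\kappa}\Big)-\epsilon\ \le\ B(q,m)\ \le\ B^*\!\Big(\frac{C}{\sqrt\kappa}\Big)+\epsilon .$$
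Thus $\kappa^{-1/2}$ is the resolution of the model. A tied LCM can use the difference between the means, and the directions in which the log-variances differ by more than about $\kappa^{-1/2}$. Smaller differences are lost, even if together they determine the class.

### 3.2. The untied model

Without tying, the scores need not be convex and the argument above fails. Indeed, an ordinary Naïve Bayes model represents Example 6 exactly. We therefore place that example in a generic subspace of dimension $\lfloor n/2\rfloor$, and add much larger variation, unrelated to the class, in the orthogonal complement. In Appendix C we show that separate noise variances are then worth no more than a doubling of $q$.

**Theorem 8.** *Let $1\le t\le\sqrt{n/3}$. There is a Gaussian problem with two equally likely classes and Bayes error at most $\frac12e^{-t^2/8}$ for which the following holds. Let $h$ have the form (1), and suppose that either*

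*(a) each Hessian is a diagonal matrix plus a positive semi-definite matrix of rank at most $q$, or*

*(b) each Hessian has at most $n^2/8$ non-zero entries, in which case we set $q=0$.*

*Then*
$$|\Delta(h)|\le24\,t\sqrt{(q+\log N)(\log N)/n}.$$
*In particular, every LCM of size $(q,m)$ has $|\Delta(h)|\le24t\sqrt{\kappa(q,m)/n}$.*

Case (b) covers mixtures of sparse Gaussian networks, such as the Gaussian tree augmented models of Friedman, Goldszmidt, and Lee (1998), even when each component has its own structure. These classifiers require $e^{\Omega(\sqrt n)}$ components on a problem that an LCM of size $(2n,1)$ represents exactly.

## 4. Accuracy and model size

### 4.1. Summing over the components

If only the 0/1-loss matters, then the construction in Example 1 applies in general, and the relevant quantity is $(q+1)m$ rather than $\kappa$. The results of this section are proved in Appendix D.

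**Proposition 9.** *(i) For every Gaussian problem and $m\ge2K\lceil n/(q+1)\rceil$, there are tied LCMs of size $(q,m)$, indexed by $\theta>0$, such that $(h_j/h_l)^{1/\theta}\to h_j^*/h_l^*$ pointwise as $\theta\to0$. Their error rates converge to the Bayes error.*

*(ii) On the problem of Theorem 8, every tied LCM of size $(q,m)$ has error rate at least $\frac12-t\sqrt{(q+1)m/n}$.*

The size needed for good accuracy and the size needed for good probabilities can thus be as far apart as $O(n)$ and $e^{\Omega(\sqrt n)}$. Part (i) also shows that raising the posterior to a power and renormalizing, known as temperature scaling (Guo et al., 2017), closes this gap. For a mixture classifier, that single parameter can replace $e^{\Omega(\sqrt n)}$ components.

### 4.2. Other decision rules

The models in Proposition 9(i) rely on a sum over the components being compared with one fixed threshold. If either ingredient is changed, the lower bound applies to accuracy as well.

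**Corollary 10.** *Consider the problem and the scores of Theorem 8, and put $\rho=t\sqrt{(q+\log N)(\log N)/n}$.*

*(i) Predicting the class of the highest score, with ties broken in a fixed order, gives error rate at least $\frac12-12\rho$.*

*(ii) If thresholding $h$ at $1/3$ and at $2/3$ both give error rate at most $1/16$, then $\rho\ge1/144$.*

Part (i) covers the nearest neighbor rule with arbitrary prototypes and an arbitrary Mahalanobis metric. It also covers Gaussian Naïve Bayes classifiers that predict a cluster and report its class, in the manner of Vilalta and Rish (2003). Part (ii) says that a model which is to serve just two different loss functions already needs capacity of order $n$.

## 5. Conclusion

We have shown that, for Gaussian classes, the two sizes of an LCM enter through the single quantity $(q+\log2m)\log2m$. It determines how many attributes the model can handle in the worst case and, for tied models, the resolution of the model on every two-class problem.

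The results concern what the models can represent rather than what a given algorithm will find, and the constants have not been optimized. The hard problem for untied models is obtained by a compactness argument and has strongly correlated attributes. We do not know whether it can be chosen well-conditioned, or whether the lower bound extends to components with non-parametric marginals.

## Appendix A: Lower bounds for the tied model

Throughout, $\gamma$ denotes the standard Gaussian distribution and its density.

**Proof of Lemma 3:** (i) Take one score $\log[P(Y=j,M=r)f(x\mid j,r)]$ for each pair $(j,r)$ of positive probability, where $f$ is the density under the model. The covariance matrix of this component is $\Theta_r+L_r\Gamma_jL_r^{\mathrm T}$. By the Woodbury identity its inverse is $\Theta_r^{-1}-\Lambda$, where $\Lambda\succeq0$ has rank at most $q$. In a tied model we add $\frac12x^{\mathrm T}\Theta^{-1}x$ to all scores, which does not change (1).

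(ii) Choose $\theta>0$ such that $\theta^{-1}I\succ\Lambda_a$ for all the Hessians $\Lambda_a$. Then $\exp(\phi_a(x)-|x|^2/2\theta)$ equals a constant $w_a>0$ times a Gaussian density. Its covariance is $(\theta^{-1}I-\Lambda_a)^{-1}=\theta I+L_aL_a^{\mathrm T}$, where $L_a$ has $q$ columns. Use one mixture state for each term, with $\eta_a$ the mean of this Gaussian, $\Theta_a=\theta I$, $\mu_j=0$ and $\Gamma_j=I$. Let $P(Y=j,M=a)$ be proportional to $w_a$ if the term belongs to $F_j$, and zero otherwise. □

Both $\mathcal F(q,N)$ and Definition 4 are preserved under affine substitutions. We may therefore change coordinates freely in Appendices A and B.

**Proof of Proposition 5:** We use two standard facts. First, a distribution having a log-concave density with respect to $\gamma$ has covariance at most $I$ (Brascamp & Lieb, 1976, Theorem 5.1). Second, if $Q$ has a density and the matrix $\mathbb E_Q\xi\xi^{\mathrm T}-I$ has eigenvalues $\zeta_i$, then
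$$\mathrm{KL}(Q\,\|\,\gamma)\ge\tfrac12|\mathbb E_Q\xi|^2,\qquad \mathrm{KL}(Q\,\|\,\gamma)\ge\tfrac12\sum_i\big(\zeta_i-\log(1+\zeta_i)\big). \tag{3}$$
These follow from $\mathrm{KL}(Q\|\gamma)\ge\mathbb E_Q\log(\gamma'/\gamma)$, with $\gamma'=\mathcal N(\mathbb E_Q\xi,I)$ and $\gamma'=\mathcal N(0,\mathbb E_Q\xi\xi^{\mathrm T})$ respectively.

(i) Put $w_a=\mathbb E\pi_a(\xi)$ and discard the indices with $w_a=0$. Let $Q_a$ have density $\pi_a/w_a$ with respect to $\gamma$, and define
$$d_a=\log(1/w_a),\qquad H_a=\mathbb E_{Q_a}\xi\xi^{\mathrm T}-I.$$
Since $\pi_a\le1$, we have $\mathrm{KL}(Q_a\|\gamma)\le d_a$. Writing $\operatorname{tr}_+$ for the sum of the positive eigenvalues, we claim that
$$\operatorname{tr}_+H_a\le6d_a+2\sqrt{qd_a}. \tag{4}$$

Write $\xi=\xi'+\xi''$ with $\xi'\in V_a$ and $\xi''\perp V_a$, and let $\mu=\mathbb E_{Q_a}[\xi'\mid\xi'']$. Under $Q_a$, the distribution of $\xi'$ given $\xi''$ has a log-concave density with respect to the standard Gaussian on $V_a$. Its covariance is therefore at most $I$, so
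$$v^{\mathrm T}H_av\le\mathbb E_{Q_a}(v^{\mathrm T}\mu)^2\qquad\text{for all }v\in V_a.$$
The chain rule for relative entropy and the first part of (3) give $\mathbb E_{Q_a}|\mu|^2\le2d_a$. Hence the trace of $H_a$ on any subspace of $V_a$ is at most $2d_a$.

Let $U$ be the span of the eigenvectors of $H_a$ with positive eigenvalues. Since $U\cap V_a$ has codimension at most $q$ in $U$, we get $\operatorname{tr}_+H_a\le2d_a+s$. Here $s$ is the sum of the $q$ largest positive eigenvalues $\zeta_i$, or of all the positive ones if there are fewer.

All terms in the second part of (3) are non-negative, and $\zeta-\log(1+\zeta)\ge\zeta^2/(2+2\zeta)$ for $\zeta\ge0$. Summing over the eigenvalues that make up $s$, the Cauchy–Schwarz inequality gives
$$s^2\le(q+s)\sum_i\frac{\zeta_i^2}{1+\zeta_i}\le4d_a(q+s).$$
Thus $s\le4d_a+2\sqrt{qd_a}$, which proves (4).

Now let $h=\sum_{a\in\mathcal A}\pi_a$. The matrix in the statement is $H=\sum_{a\in\mathcal A}w_aH_a$. Since the $\pi_a$ sum to one, we also have $-H=\sum_{a\notin\mathcal A}w_aH_a$. As $\operatorname{tr}_+$ is subadditive,
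$$\|H\|_*=\operatorname{tr}_+H+\operatorname{tr}_+(-H)\le\sum_aw_a\big(6d_a+2\sqrt{qd_a}\big)\le\beta(q,N).$$
The last step uses $\sum_aw_ad_a\le\log N$ and the concavity of the square root.

(ii) We may assume that $\alpha=0$, $\Sigma=I$ and $\Sigma'=e^G$, where $G$ is diagonal with entries in $[-u,u]$. Differentiating the density of $\mathcal N(0,e^{sG})$ gives
$$\frac{d}{ds}\,\mathbb E\,h(e^{sG/2}\xi)=\tfrac12\operatorname{tr}\Big(G\;\mathbb E\big[h(e^{sG/2}\xi)(\xi\xi^{\mathrm T}-I)\big]\Big).$$
By (i), the absolute value is at most $u\beta(q,N)/2$. Integrating over $0\le s\le1$ completes the proof. □

**Proof of Theorem 7(i):** Use the coordinates (2), and let $J=\{i:|\lambda_i|\le u\}$. If $\alpha_J\ne0$, put
$$v=\alpha_J/|\alpha_J|,\qquad \sigma^2=\sum_{i\in J}v_i^2e^{\lambda_i},\qquad \Sigma'_J=I+(\sigma^2-1)vv^{\mathrm T}.$$
Otherwise put $\Sigma_J'=I$. Modify the problem by giving $X_J$ covariance $\Sigma'_J$ in class 2. This leaves the distribution of $(Y,X^{(u)})$ unchanged, and in the modified problem the likelihood ratio is a function of $X^{(u)}$. Every $h$ therefore has Brier risk at least $B^*(u)$ in the modified problem.

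The two risks of $h$ differ only in the term $p_2\mathbb E[h^2\mid Y=2]$. For a tied LCM, $h^2$ is a sum of some of the products $\pi_a\pi_b$, and these products form a $2q$-concave partition with at most $(2m)^2$ members. The old and the new covariance of $X_J$ both lie between $e^{-u}I$ and $e^uI$. By Proposition 5(ii), applied with $2u$, the risks differ by at most
$$u\beta(2q,(2m)^2)=2u\beta(q,2m)\le2\sqrt{40}\,u\sqrt{\kappa(q,m)}\le13u\sqrt{\kappa(q,m)}.\qquad\square$$

## Appendix B: Construction of the models

We first need a version of the soft covering lemma (Wyner, 1975; Cuff, 2013). The usual truncation proof is included for completeness.

**Lemma 11.** *Let $g_\omega$ be a random density with mean $g=\mathbb Eg_\omega$, and suppose that $\mathbb E\,\mathrm{KL}(g_\omega\|g_0)\le I_0$ for some fixed density $g_0$. If $N\ge\epsilon^{-2}e^{(I_0+1)/\epsilon}$, then $\|g-\frac1N\sum_ag_{\omega_a}\|_1\le3\epsilon$ for some $\omega_1,\dots,\omega_N$.*

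**Proof:** We have $\mathbb E\,\mathrm{KL}(g_\omega\|g)=\mathbb E\,\mathrm{KL}(g_\omega\|g_0)-\mathrm{KL}(g\|g_0)\le I_0$. The negative part of $g_\omega\log(g_\omega/g)$ is at most $g$, so its positive part has expected integral at most $I_0+1$.

Put $T=e^{(I_0+1)/\epsilon}$ and $g'_\omega=g_\omega1\{g_\omega\le Tg\}$. Markov's inequality gives $\mathbb E\|g_\omega-g_\omega'\|_1\le\epsilon$. Moreover, $\operatorname{Var}g'_\omega(x)\le Tg(x)^2$ for every $x$. For independent draws $\omega_a$, the expected error is therefore at most $2\epsilon+\sqrt{T/N}\le3\epsilon$. □

The two regimes of the capacity come from two ways of choosing the random components: by their means or by their loadings.

**Lemma 12.** *For $\epsilon,R>0$ there is a $C$ with the following property. If $A\succeq0$, $\|A\|_F\le R$, $\operatorname{tr}A\le\tau$ and $\tau>0$, then for every $q\geq0$ the density of $\mathcal N(\alpha,I+A)$ is within $L^1$-distance $\epsilon$ of $\gamma F$ for some $F\in\mathcal F(q,N)$ with*
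$$\log N\le C\big(1+\min\{\tau,\tau^2/q\}\big).$$

**Proof:** Any mixture of $N$ Gaussians with covariances $I+LL^{\mathrm T}$, where each $L$ has $q$ columns, equals $\gamma F$ for some $F\in\mathcal F(q,N)$. We apply Lemma 11 with $g_0=\mathcal N(\alpha,I)$.

First let $\omega\sim\mathcal N(0,A)$ and $g_\omega=\mathcal N(\alpha+\omega,I)$. Then $g=\mathcal N(\alpha,I+A)$, and we can take $I_0=\tau/2$. This gives $\log N\le C(1+\tau)$. It settles all $q\le q_0:=(2R/\epsilon)^2$, because for these $\tau\le q_0+\tau^2/q$.

For $q>q_0$, let $L=q^{-1/2}A^{1/2}G$, where $G$ has $q$ independent standard Gaussian columns, and let $g_L=\mathcal N(\alpha,I+LL^{\mathrm T})$. Since $\zeta-\log(1+\zeta)\le\zeta^2/2$ for $\zeta\ge0$,
$$4\,\mathbb E\,\mathrm{KL}(g_L\|g_0)\le\mathbb E\|L^{\mathrm T}L\|_F^2=\frac{(\operatorname{tr}A)^2}{q}+\Big(1+\frac1q\Big)\|A\|_F^2\le\frac{\tau^2}{q}+2R^2 .$$
The mean $g$ is the density of $\alpha+\xi+Lz$, where $\xi$ and $z$ are independent standard Gaussians. Conditioning on $z$ shows that $g=\mathbb E\,\mathcal N(\alpha,I+sA)$ with $s=|z|^2/q$.

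The Fisher information of the family $s\mapsto\mathcal N(\alpha,I+sA)$ is $\frac12\|(I+sA)^{-1}A\|_F^2\le R^2/2$. The family is therefore $(R/\sqrt2)$-Lipschitz in $L^1$. As $\mathbb E|s-1|\le\sqrt{2/q}$, the density $g$ is within $R/\sqrt q\le\epsilon/2$ of the target. Lemma 11 now gives $\log N\le C(1+\tau^2/q)$, and we use the better of the two constructions. □

**Lemma 13.** *For each $\epsilon>0$ there is a $C$ with the following property. Let $d\ge1$, and suppose that in (2) at most $d$ indices have $|\lambda_i|<d^{-1/2}$. Then for every $q\geq0$ there are $F_1,F_2\in\mathcal F(q,N)$ such that $h=F_1/(F_1+F_2)$ satisfies $\mathbb E|h-h^*|\le\epsilon$, and*
$$\log N\le C\big(1+\min\{\sqrt d,\,d/q\}\big).$$

**Proof:** Rescale each coordinate so that its two class variances are $1$ and $1+b_i$, where $b_i=e^{|\lambda_i|}-1\ge|\lambda_i|$. Fix $R\ge1$ with $2R^{-1/4}\le\epsilon/2$. By conditioning on $X$, every $h$ satisfies
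$$\mathbb E|h-h^*|\le\mathbb E|h-1\{Y=1\}|. \tag{5}$$

Suppose first that some $b_i>R$. By symmetry and translation, assume that $X_i\sim\mathcal N(0,1)$ in class 1. Take $F_1=1$ and $F_2=e^{\theta(x_i-R^{1/4})}+e^{\theta(-x_i-R^{1/4})}$. As $\theta\to\infty$, $h$ tends almost everywhere to $1\{|x_i|<R^{1/4}\}$. This rule errs with probability at most $R^{-1/2}$ in class 1 and at most $R^{-1/4}$ in class 2. By (5), a large $\theta$ will do.

Suppose now that all $b_i\le R$. If $\sum_ib_i^2\le R^2$, let $J$ be the set of all indices. Otherwise let $J$ be a minimal set with $\sum_{i\in J}b_i^2>R^2$. In both cases $\sum_{i\in J}b_i^2\le2R^2$. Let $f_1,f_2$ be the class densities of $X_J$, and let $h_J$ be the true posterior given $X_J$. In the first case $h_J=h^*$. In the second case, (5) gives
$$\mathbb E|h_J-h^*|\le2\,\mathbb E\,h_J(1-h_J)\le\int\!\sqrt{f_1f_2}\le\prod_{i\in J}\Big(1+\frac{b_i^2}{4(1+b_i)}\Big)^{-1/4}\le\Big(\frac R8\Big)^{-1/4}\le\frac\epsilon2 .$$

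It remains to approximate $h_J$. The hypothesis gives $|J|\le d+2R^2d$, so $\sum_{i\in J}b_i\le3R^2\sqrt d$ by Cauchy–Schwarz. Thus $f_j=\mathcal N(\alpha_j,I+A_j)$ with $A_j\succeq0$, $\|A_j\|_F\le2R$ and $\operatorname{tr}A_j\le3R^2\sqrt d$. Lemma 12 yields $F_1,F_2$ of the required size with $\|p_jf_j-\gamma F_j\|_1\le p_j\epsilon/2$. For positive numbers,
$$(y_1+y_2)\Big|\frac{z_1}{z_1+z_2}-\frac{y_1}{y_1+y_2}\Big|\le|y_1-z_1|+|y_2-z_2|.$$
Integrating this with $y_j=p_jf_j$ and $z_j=\gamma F_j$ gives $\mathbb E|h-h_J|\le\epsilon/2$. □

To pass from this bound to the capacity, note that for $C\ge1$,
$$\kappa(q,m)\ge2C^2d\quad\Longrightarrow\quad\log2m\ge C\min\{\sqrt d,\,d/q\}, \tag{6}$$
since one of $(\log2m)^2$ and $q\log2m$ is at least $C^2d$.

**Proof of Theorem 7(ii):** The pair $(Y,X^{(u)})$ is itself a Gaussian problem, after dropping the last feature if it is identically zero. Its attributes are independent given the class, and it satisfies the hypothesis of Lemma 13 with $d=\max\{1,u^{-2}\}$. The resulting $h$ has $B(h)\le B^*(u)+\epsilon$.

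By choosing $C$ large, the assumptions make both $m$ and $\kappa(q,m)/d$ as large as we wish. Then (6) gives $m\ge2N$, and Lemma 3(ii) applies. □

**Proof of Theorem 2(i):** We combine two-class models by the pairwise coupling formula of Price et al. (1995). For $r\in[0,1]^{K(K-1)}$ and a probability vector $y$, define
$$v_j(r)=\Big(1+\sum_{l\ne j}\frac{1-r_{jl}}{r_{jl}}\Big)^{-1},\qquad\Phi(y,r)=\sum_{j\ne l}|(y_j+y_l)r_{jl}-y_j|,$$
with $v_j(r)=0$ if some $r_{jl}=0$. Both functions are continuous, and $\Phi(y,r)=0$ implies $v(r)=y$. By compactness there is a $C_1=C_1(K,\epsilon)$ such that
$$\|v(r)-y\|_1\le\epsilon/4+C_1\Phi(y,r).$$

For each pair $j<l$, apply Lemma 13 to the problem conditioned on $Y\in\{j,l\}$. Use $d=n$, accuracy $\epsilon/(4C_1K^2)$, and $q'=\lfloor q/K^2\rfloor$ latent variables. This gives $F_{jl},F_{lj}\in\mathcal F(q',N)$ such that the functions $r_{jl}=F_{jl}/(F_{jl}+F_{lj})$ satisfy $\mathbb E\,\Phi(h^*,r)\le\epsilon/(4C_1)$. Put $h_j=v_j(r)/\sum_lv_l(r)$. Normalization at most doubles the $\ell^1$-distance to a probability vector, so $\mathbb E\sum_j|h_j-h_j^*|\le\epsilon$.

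We have $v_j(r)=U_j/G_j$, where
$$U_j=\prod_{l\ne j}F_{jl},\qquad G_j=U_j+\sum_{l\ne j}F_{lj}\prod_{l'\ne j,l}F_{jl'}.$$
Hence $h_j$ is proportional to $U_j\prod_{l\ne j}G_l$, which is a sum of $K^{K-1}$ products of $K(K-1)$ members of $\mathcal F(q',N)$. It therefore belongs to $\mathcal F(q,K^{K-1}N^{K^2})$. Also, $\min\{\sqrt n,n/q'\}\le2K^2\min\{\sqrt n,n/q\}$. By Lemma 3(ii) and (6), the theorem follows whenever $m\ge C_2$ and $\kappa(q,m)\ge C_2n$, for some $C_2=C_2(K,\epsilon)$.

Finally, if $m<C_2$ and $C$ is large enough, then $\kappa(q,m)\ge Cn$ forces $q\ge Kn$. The problem can then be represented exactly, as recalled in Section 2. □

## Appendix C: Lower bounds for the untied model

Let $n\ge3$ and $k=\lfloor n/2\rfloor$, so that $n/3\le k\le n/2$. Let $\mathcal T_q$ be the closure of the set of products $TO$, where $T$ is an $n\times2q$ matrix with at most $2q$ non-zero entries per column and $O$ is a $2q\times q$ matrix.

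**Lemma 14.** *There is a $k$-dimensional subspace $\mathcal S\subset\mathbb R^n$ such that*

*(S1) every non-zero vector in $\mathcal S$ has more than $n/2$ non-zero entries, and*

*(S2) for $1\le q<n/12$, no matrix of rank $q$ in $\mathcal T_q$ has all its columns in $\mathcal S$.*

**Proof:** Let $\mathcal S=\ker\Omega$, where $\Omega$ is an $(n-k)\times n$ matrix. For almost every $\Omega$, any $n-k$ columns are independent, which gives $\dim\mathcal S=k$ and (S1).

Closures and polynomial images do not increase the dimension of a semi-algebraic set (Bochnak, Coste, & Roy, 1998, Section 2.8), so $\dim\mathcal T_q\le4q^2+2q^2$. Consider the pairs $(\Omega,Q)$ for which $Q\in\mathcal T_q$ has rank $q$ and $\Omega Q=0$. They form a semi-algebraic set of dimension at most
$$6q^2+(n-k)(n-q)<(n-k)n.$$
Almost every $\Omega$ therefore occurs in no such pair. □

We fix such an $\mathcal S$. The next lemma restores, in a limit, the convexity that was lost by untying. It is essential that one subspace works for all $b$.

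**Lemma 15.** *Let $0\le q<n/12$. For $b=1,\dots,N$, let $G_b$ be a symmetric matrix with range in $\mathcal S$ such that*
$$G_b=\lim_{\nu\to\infty}\big(D_b^\nu+\Lambda_b^\nu-\tilde\Lambda_b^\nu\big),$$
*where $D_b^\nu$ is diagonal and $\Lambda_b^\nu,\tilde\Lambda_b^\nu\succeq0$ have rank at most $q$. Suppose that the ranges of $\tilde\Lambda_1^\nu,\dots,\tilde\Lambda_N^\nu$ lie in a common subspace $U^\nu$ of dimension at most $q$. Then $\mathcal S$ has a subspace of codimension at most $2q$ on which every $G_b$ is positive semi-definite.*

**Proof:** We pass to subsequences without changing notation.

*Step 1: the diagonal parts are sparse.* We may assume that each diagonal entry of $D_b^\nu$ either tends to zero or stays bounded away from zero. Let $J_b$ be the set of indices of the second kind. We claim that $|J_b|\le2q$.

Otherwise, take $J\subset J_b$ with $|J|=2q+1\le n/2$. There are unit vectors $y^\nu$ supported on $J$ with $(\Lambda_b^\nu-\tilde\Lambda_b^\nu)y^\nu=0$, and we may assume $y^\nu\to y$. Then $G_by=\lim D_b^\nu y^\nu$ is a non-zero vector in $\mathcal S$ supported on $J$. This contradicts (S1).

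*Step 2: a subspace for each $b$.* Let $R_b^\nu$ be the sum of $U^\nu$ and the space of vectors supported on $J_b$. We may assume that $R_b^\nu$ has constant dimension and converges to a subspace $R_b$.

Given $x\perp R_b$, choose $x^\nu\perp R_b^\nu$ with $x^\nu\to x$. Then $\tilde\Lambda_b^\nu x^\nu=0$ and $D_b^\nu x^\nu\to0$, so
$$x^{\mathrm T}G_bx=\lim\,(x^\nu)^{\mathrm T}\Lambda_b^\nu x^\nu\ge0.$$
Since $G_b$ annihilates $\mathcal S^\perp$, it is positive semi-definite on $R_b^\perp+\mathcal S^\perp=(R_b\cap\mathcal S)^\perp$.

*Step 3: a common subspace.* It now suffices to show that $\sum_b(R_b\cap\mathcal S)$ has dimension at most $2q$. For $q=0$ this is clear, as every $R_b$ is zero.

For $q\ge1$, suppose that there are independent vectors $z_1,\dots,z_{2q}$, each belonging to some $R_b\cap\mathcal S$. Then $z_i=\lim(u_i^\nu+t_i^\nu)$, where $u_i^\nu\in U^\nu$ and $t_i^\nu$ has at most $2q$ non-zero entries. The matrix $[u_1^\nu,\dots,u_{2q}^\nu]$ has rank at most $q$. There is therefore a $2q\times q$ matrix $O^\nu$ with orthonormal columns such that $[u_1^\nu,\dots,u_{2q}^\nu]O^\nu=0$, and we may assume $O^\nu\to O$. Then
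$$[z_1,\dots,z_{2q}]\,O=\lim\,[t_1^\nu,\dots,t_{2q}^\nu]\,O^\nu\in\mathcal T_q .$$
The matrix on the left has rank $q$ and columns in $\mathcal S$, which contradicts (S2). □

**Proof of Theorem 8:** Put $u=t/\sqrt k\le1$. Let $S$ be a centered Gaussian on $\mathcal S$, with covariance $I$ in class 1 and $e^{2u}I$ in class 2. Let $W$ be a standard Gaussian on $\mathcal S^\perp$, independent of $(Y,S)$. The attributes are
$$X=W+\delta S,$$
for a $\delta>0$ to be chosen. Whatever $\delta$ is, the Bhattacharyya bound shows that the Bayes error is at most $\frac12(\cosh u)^{-k/2}\le\frac12e^{-t^2/8}$.

We prove that for all sufficiently small $\delta$, every $h$ as in the theorem satisfies
$$|\Delta(h)|\le2u\beta(2q,N). \tag{7}$$
This suffices, because $u\le t\sqrt{3/n}$ and $\beta(2q,N)^2\le44(q+\log N)\log N$. Inequality (7) is trivial for $N=1$. For $N\ge2$, its right-hand side exceeds one if $q\ge n/12$ or $\log N\ge\sqrt n$. Only finitely many pairs $(q,N)$ remain, so we may fix one of them, together with the groups $\mathcal A_j$ and one of the cases (a) and (b).

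Suppose that (7) fails along a sequence $\delta_\nu\to0$, for scores $\phi_a^\nu$ with weights $\pi_a^\nu$ and posteriors $h^\nu$. Let $P$ be the orthogonal projection onto $\mathcal S$ and let $T_\nu=I-P+\delta_\nu P$, so that $X=T_\nu(W+S)$. Define the polynomials
$$g_{ab}^\nu(y)=(\phi_b^\nu-\phi_a^\nu)(T_\nu y).$$
After passing to a subsequence, each pair $(a,b)$ is of one of two types:

- *Bounded:* $g^\nu_{ab}$ converges to a polynomial $g_{ab}$. We put $c^\nu_{ab}=1$.
- *Unbounded:* there are positive numbers $c^\nu_{ab}\to0$ such that $c^\nu_{ab}g^\nu_{ab}$ converges to a non-zero polynomial $g_{ab}$.

The pair $(a,a)$ is bounded, with $g_{aa}=0$. A non-zero polynomial vanishes only on a null set, so for almost every $y$,
$$\pi_a^\nu(T_\nu y)=\frac1{\sum_be^{g^\nu_{ab}(y)}}\ \longrightarrow\ \bar\pi_a(y):=\frac{\prod_{b:\,(a,b)\text{ unbounded}}1\{g_{ab}(y)<0\}}{\sum_{b:\,(a,b)\text{ bounded}}e^{g_{ab}(y)}}. \tag{8}$$
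In particular, the $\bar\pi_a$ sum to one almost everywhere.

Fix $a$, and let $G_b=P(\nabla^2g_{ab})P$. Since $\delta_\nu T_\nu^{-1}\to P$,
$$G_b=\lim\,(\delta_\nu T_\nu^{-1})\,(c^\nu_{ab}\nabla^2g^\nu_{ab})\,(\delta_\nu T_\nu^{-1})=\lim\,c^\nu_{ab}\,\delta_\nu^2\,\big(\nabla^2\phi_b^\nu-\nabla^2\phi_a^\nu\big).$$
In case (a), Lemma 15 applies, with $U^\nu$ the range of the low-rank part of $\nabla^2\phi_a^\nu$. In case (b), $G_b$ has at most $n^2/4$ non-zero entries. By (S1), a non-zero symmetric matrix with range in $\mathcal S$ has more than $n/2$ non-zero columns, each with more than $n/2$ non-zero entries. Hence $G_b=0$.

In both cases, $\mathcal S$ has a subspace $V_a$ of codimension at most $2q$ such that every $g_{ab}$ is convex on every translate of $V_a$. By (8), $\bar\pi_a$ is log-concave on these translates. For almost every $w\in\mathcal S^\perp$, the functions $s\mapsto\bar\pi_a(w+s)$ thus form a $2q$-concave partition of $\mathcal S$.

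Conditioning on $W$ and using Proposition 5(ii), we see that the gap of $\sum_{a\in\mathcal A_1}\bar\pi_a(W+S)$ is at most $u\beta(2q,N)$ in absolute value. By dominated convergence this gap equals $\lim\Delta(h^\nu)$. This contradicts the failure of (7). □

**Proof of Theorem 2(ii):** Take $t=\max\{1,\sqrt{8\log(1/\epsilon)}\}$ and $c=(\epsilon/24t)^2$. By Theorem 8, the Bayes error is at most $\epsilon$ and $|\Delta(h)|\le\epsilon$. The expected probability that the model assigns to the correct class is $(1+\Delta(h))/2$. By Jensen's inequality, the Brier risk is at least $(1-\epsilon)^2/4$ and the log-loss is at least $\log2-\log(1+\epsilon)$.

Finally, $\mathbb E|h-1\{Y=1\}|\ge(1-\epsilon)/2$, whereas $\mathbb E|h^*-1\{Y=1\}|=2\,\mathbb E\,h^*(1-h^*)\le2\epsilon$. The last claim follows from the triangle inequality. □

## Appendix D: Proofs for Section 4

**Proof of Proposition 9:** (i) Let $f_j$ be the class densities, and choose $\lambda$ so large that every $\ell_j(x)=\log(p_jf_j(x))+\lambda|x|^2$ is convex. Then $\ell_j(x)=a_j(x)+\sum_{i=1}^n(v_{ji}^{\mathrm T}x)^2$ with $a_j$ affine.

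For $q\ge1$, write $\ell_j$ as a sum of $r=\lceil n/q\rceil$ convex scores $\psi_{ji}$ with Hessians of rank at most $q$, and put $F_j=\frac1r\sum_ie^{\theta r\psi_{ji}}$. For $q=0$, put
$$F_j=\frac{e^{\theta a_j}}{n}\sum_i\cosh\big(\sqrt{2n\theta}\,v_{ji}^{\mathrm T}x\big).$$
In both cases $F_j\in\mathcal F(q,2\lceil n/(q+1)\rceil)$ and $F_j=1+\theta\ell_j+O(\theta^2)$ pointwise. Hence $F_j^{1/\theta}\to e^{\ell_j}$, and Lemma 3(ii) gives the models. For each $x$, the predicted class is Bayes optimal for all small $\theta$, so the error rates converge by dominated convergence.

(ii) By Lemma 3(i), the posterior depends on at most $r=2m(q+1)$ linear functions of $X$. Given $W$, these depend on $S$ only through its projection onto a subspace of dimension at most $r$. The total variation distance between the two class distributions of this projection is at most
$$\sqrt{1-(\cosh u)^{-r}}\le u\sqrt{r/2}\le2t\sqrt{(q+1)m/n}.$$
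The error rate is at least $1/2$ minus half of this distance. □

**Proof of Corollary 10:** (i) Among identical scores, keep only the one that wins the ties. Multiplying all scores by $\theta>0$ preserves (a) and (b). As $\theta\to\infty$, $h$ tends almost everywhere to the indicator of predicting class 1. This indicator therefore has gap at most $24\rho$, and its error rate is at least $(1-24\rho)/2$.

(ii) Each of the two rules errs with probability at most $1/8$ in each class. Hence $\mathbb E[h\mid Y=1]$ and $\mathbb E[1-h\mid Y=2]$ are both at least $\frac23\cdot\frac78=\frac7{12}$. It follows that $24\rho\ge\Delta(h)\ge1/6$. □

## Notes

1. The lower bounds extend by continuity to singular $\Theta_r$, as long as all components have densities. The exact representation of Langseth and Nielsen (2005) uses $\Theta=0$. Applying it to the covariances $\Sigma_j-\theta I$, for a small $\theta>0$, and then adding noise gives a representation with $\Theta=\theta I$.
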